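# A SHORT PROOF OF THE FAN–MARRON BOUND FOR BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

Fan and Marron (1992) found the constant in the root $n$ lower bound for the relative error of a data based bandwidth for a second order kernel density estimator. This note derives their bound from the implicit function theorem and one integration by parts. No higher order expansion of the optimal bandwidth, auxiliary estimator or semiparametric theory is needed. The constant, the loss, the Hellinger neighborhoods and the order of smoothness (more than four derivatives) are unchanged. We make explicit one condition: the two constraints defining the class of densities must leave some slack. An arbitrarily small relaxation of the constraints ensures this, and an example shows that the bound can fail otherwise.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Bandwidth selection, implicit function theorem, local minimax bound, van Trees inequality.

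## 1. Introduction.

The quality of a kernel density estimate depends mainly on its bandwidth, which in practice has to be chosen from the data. See Silverman (1986) for background. A selector is commonly judged by its relative distance from the bandwidth minimizing the mean integrated squared error (MISE).

Hall and Marron (1991) showed that this distance cannot, in a minimax sense, be of smaller order than $n^{-1/2}$. That order is reached for smooth densities by the selectors of Chiu (1991) and of Hall, Sheather, Jones and Marron (1991). Fan and Marron (1992) then determined the best constant. Multivariate information bounds are given by Wu and Tsai (2004).

The proof of Fan and Marron rests on five lemmas. The optimal bandwidth is replaced by a two term expansion from Hall, Sheather, Jones and Marron (1991). The first term is treated by results of Bickel and Ritov (1988) and van der Vaart (1988). The second has relative size $n^{-2/5}$, too large to discard, so an estimator of it is constructed and its error is carried through the minimax risk. A further statistical argument gives uniformity over a Hellinger ball. We know of no published simplification of this proof.

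One step can be shortened by known means. Gill and Levit (1995) showed that the inequality of van Trees (1968) can replace local asymptotic minimax theory for squared error. See also Gassiat and Stoltz (2024) and Takatsu and Kuchibhotla (2024). We follow them, and include the few lines of proof required. That substitution alone leaves the other four lemmas in place.

The contribution here is to remove those four. The van Trees inequality uses the *derivative* of the estimand, so there is no need to know its *value* to relative accuracy $o(n^{-1/2})$. After rescaling, the equation for the exact optimal bandwidth is nondegenerate at $n^{-1/5}=0$, and the implicit function theorem supplies the derivative directly. The argument also shows where the class of densities must allow perturbations, a requirement missing from the original statement.

The theorems and this requirement are discussed in Section 2. Section 3 contains the proofs.

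## 2. Main results.

Let $X_1,\dots,X_n$ be independent with density $g$. For $h>0$ put

$$
M_g(h)=E_g\int\Bigl(\frac1{nh}\sum_{i=1}^nK\Bigl(\frac{x-X_i}{h}\Bigr)-g(x)\Bigr)^2dx,
$$

and let $h_n(g)$ be any minimizer of $M_g$. For the densities used in the proofs, Lemma 1 shows that it exists and is unique. Throughout, the kernel satisfies $\int(1+|x|^5)|K|<\infty$ and

$$
\int K=1,\qquad \int xK=0,\qquad \mu=\int x^2K\ne0,\qquad r=\int K^2<\infty. \tag{2.1}
$$

This includes the kernels of Fan and Marron, which are also continuous and have six moments.

Fix an integer $k$ and $0\le\alpha<1$ with $k+\alpha>4$, a constant $L$, and a bounded, continuous, integrable function $\Gamma$. Let $\mathscr F$ be the convex class of densities $g$ such that

$$
|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^\alpha,\qquad |g^{(4)}(x)|\le\Gamma(x)\qquad\text{for all }x,y. \tag{2.2}
$$

(Fan and Marron write $M$ and $g_0$ for $L$ and $\Gamma$.) For $f\in\mathscr F$ define

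$$
H_n(f,C)=\bigl\{g\in\mathscr F:\ \|\sqrt g-\sqrt f\|_2\le C/\sqrt n\bigr\},
$$

$$
\theta(f)=\int (f'')^2,\qquad B^2(f)=\frac4{25}\left(\frac{\int (f^{(4)})^2f}{\theta(f)^2}-1\right).
$$

Write $\|u\|_f^2=\int u^2/f$, where $0/0=0$ and $a/0=\infty$ for $a>0$. The slack condition is as follows.

**(S)** Some $q\in\mathscr F$ with $\|q\|_f<\infty$ satisfies the first inequality in (2.2) with a constant smaller than $L$, and satisfies $|q^{(4)}|<\Gamma$ almost everywhere on $\{f>0\}$.

The usual choice is $q=f$, but (S) also allows $f$ itself to attain the bounds in (2.2).

**THEOREM 1.** *Let $K$ and $\mathscr F$ be as above, let $f\in\mathscr F$, and assume* (S). *Then*

$$
\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\hat h_n}\ \sup_{g\in H_n(f,C)}nE_g\left(\frac{\hat h_n-h_n(g)}{h_n(g)}\right)^2\ge B^2(f), \tag{2.3}
$$

*where the infimum is over all bandwidth selectors.*

The companion result of Fan and Marron, on the excess MISE, follows from the same construction.

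**THEOREM 2.** *Under the conditions of Theorem 1,*

$$
\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\hat h_n}\ \sup_{g\in H_n(f,C)}n^2E_g\left(\frac{M_g(\hat h_n)}{M_g(h_n(g))}-1\right)^2\ge 4B^4(f).
$$

**REMARK 1.** Condition (S) is the only hypothesis not printed in the original theorem. It restricts the choice of $L$ and $\Gamma$, which is left unspecified there, and excludes no density. Indeed, any $f\in\mathscr F$ satisfies (S) with $q=f$ once $L$ and $\Gamma$ are replaced by $L+\eta$ and $\Gamma+\eta e^{-x^2}$, however small $\eta>0$ is. In particular, if the original class is read as all densities satisfying (2.2) for *some* $L$ and $\Gamma$, then (2.3) holds at every member with no further condition.

**REMARK 2.** If $L$ and $\Gamma$ are instead fixed arbitrarily, the statement without (S) is false. Let $f$ be the standard normal density, so that $f^{(4)}=Pf$ with $P(x)=x^4-6x^2+3$. Take $\Gamma=|P|f$ and $L$ large enough that $f\in\mathscr F$.

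For $g\in\mathscr F$, the function $g^{(4)}$ has moments of all orders, and its Fourier transform is $\omega^4+o(\omega^4)$ at the origin. Its moments of orders $0,\dots,4$ are therefore $0,0,0,0,24$. Hence

$$
\int Pg^{(4)}=24=\int Pf^{(4)}=\int|P|\Gamma .
$$

Since $Pg^{(4)}\le|P|\Gamma$, this forces $g^{(4)}=f^{(4)}$, and so $g=f$. Thus $\mathscr F=\{f\}$, and the selector $h_n(f)$ has zero risk, although $B(f)>0$.

**REMARK 3.** Some condition is therefore needed, though we do not claim that (S) is the weakest. Inequality (3.7) below holds for every $f\in\mathscr F$ without (S). It yields (2.3) whenever $(f^{(4)}-\theta(f))f$ is a $\|\cdot\|_f$-limit of multiples of differences $p-q$, where $p,q\in\mathscr F$ have finite norm. Condition (S) is used only to check this.

## 3. Proof.

The plan is to differentiate the exact optimal bandwidth along a short segment of densities, and to apply the van Trees inequality on that segment. We write $\varepsilon=n^{-1/5}$, and a tilde denotes the Fourier transform. For $g$ in the linear span of $\mathscr F$, the transform $\tilde g$ is bounded and $g^{(4)}\in L_2$, so

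$$
\int(1+\omega^8)|\tilde g(\omega)|^2\,d\omega<\infty. \tag{3.1}
$$

The first lemma says that a single smooth function describes the optimal bandwidth for all large $n$. It starts from the classical Fourier form of the MISE [Watson and Leadbetter (1963)]. For general results on the existence and the limit of the minimizer, see Chacón, Montanero, Nogales and Pérez (2007).

**LEMMA 1.** *Let $V$ be the linear span of $f$ and finitely many other members of $\mathscr F$. There is a $C^1$ function $S$ on a neighborhood of $(f,0)$ in $V\times\mathbb R$, with*

$$
S(g,0)=\bigl(r/(\mu^2\theta(g))\bigr)^{1/5},
$$

*such that $h_n(g)=\varepsilon S(g,\varepsilon)$ whenever $g\in V$ is a density and $(g,\varepsilon)$ is close enough to $(f,0)$.*

**PROOF.** For $g\in V$ and $h\in\mathbb R$, set

$$
b(g,h)=\frac1{2\pi}\int|1-\tilde K(h\omega)|^2|\tilde g(\omega)|^2d\omega,\qquad
v(g,h)=\frac1{2\pi}\int|\tilde K(h\omega)|^2|\tilde g(\omega)|^2d\omega .
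$$

For a density $g$ and $h>0$, the decomposition into squared bias and variance reads

$$
M_g(h)=b(g,h)+\varepsilon^5\bigl(r/h-v(g,h)\bigr). \tag{3.2}
$$

Since $\tilde K$ has five bounded continuous derivatives, (3.1) shows that $b$ and $v$ are quadratic forms on $V$ whose coefficients are $C^5$ in $h$. By (2.1), $(1-\tilde K(x))/x^2$ is bounded and tends to $\mu/2$ as $x\to0$. Dominated convergence gives $b(g,h)/h^4\to\mu^2\theta(g)/4$ as $h\to0$. By Taylor's formula, therefore,

$$
\partial_hb(g,h)=h^3A(g,h),\qquad A(g,h)=\tfrac12\int_0^1(1-y)^2(\partial_h^4b)(g,yh)\,dy, \tag{3.3}
$$

where $A$ is $C^1$ and $A(g,0)=\mu^2\theta(g)$. Note that $\theta(f)>0$. Thus, for $(g,h)$ near $(f,0)$, the equation $M_g'(h)=0$ is equivalent to

$$
h=\varepsilon G(g,h),\qquad\text{where } G=\left(\frac{r+h^2\partial_hv}{A}\right)^{1/5}\text{ is }C^1 .
$$

Put $h=\varepsilon s$ and regard $\varepsilon$ as a real variable. The equation becomes $s-G(g,\varepsilon s)=0$, and at $\varepsilon=0$ the left side has derivative $1$ in $s$. By the implicit function theorem, for $(g,\varepsilon)$ near $(f,0)$ it has exactly one solution $S(g,\varepsilon)$ in a fixed open interval $I$ around $G(f,0)$. This solution is $C^1$, and $S(g,0)=G(g,0)$ has the stated form. Choose $\delta>0$ so that $G(g,h)\in I$ for $|h|\le\delta$ and $g$ near $f$. Any critical point $h\in(0,\delta)$ of $M_g$ then has $h/\varepsilon\in I$, and so equals $\varepsilon S(g,\varepsilon)$.

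It remains to place the minimum in $(0,\delta)$. For $h>0$ we have $b(f,h)>0$, because the integrand is positive for small $\omega\neq0$. Also $b(f,h)\to\int f^2$ as $h\to\infty$, by the Riemann–Lebesgue lemma. Hence $\inf_{h\ge\delta}b(f,h)>0$. Since $\tilde K$ is bounded, $b(g,h)\to b(f,h)$ uniformly in $h$ as $g\to f$. So there is $c>0$ such that, for densities $g$ near $f$,

$$
M_g(h)\ge b(g,h)\ge c\qquad\text{for all }h\ge\delta. \tag{3.4}
$$

But $M_g(0+)=\infty$, and $M_g(\varepsilon)\le b(g,\varepsilon)+r\varepsilon^4\to0$ as $(g,\varepsilon)\to(f,0)$. The minimum is therefore attained, and only in $(0,\delta)$. □

The second lemma is the van Trees inequality for a segment, with the usual trigonometric prior. The proof is that of Gill and Levit (1995).

**LEMMA 2.** *Let $g_t=g_0+t\dot g$, $0\le t\le1$, be densities that are positive on the same set, up to null sets, with $\int\dot g^2/g_t\le J$. For every $\sigma\in C^1[0,1]$ and every statistic $T=T(X_1,\dots,X_n)$,*

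$$
\sup_tE_{g_t}\bigl(T-\sigma(t)\bigr)^2\ge\frac{\min_t\sigma'(t)^2}{nJ+4\pi^2}.
$$

**PROOF.** Assume that the left side is finite. Let $w(t)=2\sin^2\pi t$, and let $E$ refer to the joint density $\Lambda(t,x)=w(t)\prod_ig_t(x_i)$. Put

$$
\ell=\partial_t\log\Lambda=\frac{w'(t)}{w(t)}+\sum_{i=1}^n\frac{\dot g(x_i)}{g_t(x_i)}.
$$

Given $t$, the $n$ summands are independent and have mean zero. Hence $E\ell^2\le\int (w')^2/w+nJ=4\pi^2+nJ$. Since $\Lambda$ vanishes at $t=0$ and $t=1$, integration by parts in $t$ gives

$$
E\bigl[(T-\sigma)\ell\bigr]=\iint(T-\sigma)\,\partial_t\Lambda\,dt\,dx=\int_0^1\sigma'w .
$$

The last integral is a value of $\sigma'$. Now apply the Cauchy–Schwarz inequality. □

**PROOF OF THEOREM 1.** Let $\psi=\frac25\bigl(f^{(4)}/\theta(f)-1\bigr)$. By (3.1) and Plancherel's identity, $\int f''u''=\int f^{(4)}u$ for $u$ in the span of $\mathscr F$. Taking $u=f$ gives

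$$
\int\psi f=0,\qquad\|\psi f\|_f^2=B^2(f). \tag{3.5}
$$

The same identity shows that, when $\int u=0$, the derivative of $\log\theta^{-1/5}$ at $f$ in the direction $u$ is $-\int\psi u$.

*A bound for each direction.* Take distinct $p,q\in\mathscr F$ with $\|p\|_f,\|q\|_f<\infty$. Put $u=p-q$ and $d=\max(\|p-f\|_f,\|q-f\|_f)$. For $n$ so large that $\lambda=C/(d\sqrt n)<1$, let

$$
g_t=(1-\lambda)f+\lambda(q+tu),\qquad0\le t\le1 .
$$

These densities lie in $H_n(f,C)$, because $\mathscr F$ is convex and

$$
\|\sqrt{g_t}-\sqrt f\|_2\le\|g_t-f\|_f\le\lambda d=C/\sqrt n.
$$

They vanish almost everywhere on $\{f=0\}$ and satisfy $g_t\ge(1-\lambda)f$. So Lemma 2 applies with $J=\lambda^2\|u\|_f^2/(1-\lambda)$.

Use Lemma 1 with $V$ spanned by $f,p,q$. Write $s_0=S(f,0)$ and $\sigma(t)=S(g_t,\varepsilon)=h_n(g_t)/\varepsilon$. Since $S$ is $C^1$, as $n\to\infty$,

$$
\sigma(t)\to s_0,\qquad\sigma'(t)/\lambda\to-s_0\int\psi u,\qquad\text{uniformly in }t.
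$$

Lemma 2 with $T=\hat h_n/\varepsilon$, together with $n\lambda^2=C^2/d^2$, now gives

$$
\inf_{\hat h_n}\sup_t\,nE_{g_t}\left(\frac{\hat h_n}{h_n(g_t)}-1\right)^2
\ge\frac{n\min_t\sigma'(t)^2}{(nJ+4\pi^2)\max_t\sigma(t)^2}
\longrightarrow\frac{(\int\psi u)^2}{\|u\|_f^2+4\pi^2d^2/C^2}. \tag{3.6}
$$

Let $R$ be the left side of (2.3), where the limit in $C$ exists by monotonicity. Letting $C\to\infty$ yields

$$
R\ge\Bigl(\int\psi u\Bigr)^2\Big/\|u\|_f^2 . \tag{3.7}
$$

*Choice of direction.* Take $q$ from (S). Replacing it by $(q+f)/2$, we may assume that $q\ge f/2$. The open set $U=\{f>0,\ |q^{(4)}|<\Gamma\}$ differs from $\{f>0\}$ by a null set. Let $u\in C_c^\infty(U)$ be nonzero with $\int u=0$. Both $q$ and $\Gamma-|q^{(4)}|$ have positive minima on the support of $u$, and $u^{(k)}$ is bounded and Lipschitz, hence $\alpha$-Hölder. Thus $p=q+\eta u$ belongs to $\mathscr F$ and has finite norm for small $\eta>0$. By homogeneity, (3.7) holds for every such $u$.

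Since $C_c^\infty(U)$ is dense in $L_2(U,dx/f)$, there are $u_j\in C_c^\infty(U)$ with $\|u_j-\psi f\|_f\to0$. By (3.5) and the Cauchy–Schwarz inequality, $|\int u_j|\le\|u_j-\psi f\|_f\to0$. Subtracting $(\int u_j)\rho$, for a fixed $\rho\in C_c^\infty(U)$ of integral one, we may therefore assume that $\int u_j=0$. Both $\int\psi u_j$ and $\|u_j\|_f^2$ tend to $B^2(f)$, so (3.7) gives $R\ge B^2(f)$. (If $B(f)=0$ there is nothing to prove.) □

**PROOF OF THEOREM 2.** Keep $V$, $s_0$ and the segment $g_t$ as above. For densities $g\in V$ let $m(s)=\varepsilon^{-4}M_g(\varepsilon s)$. By (3.2), (3.3) and $\mu^2\theta(f)s_0^5=r$, as $(g,\varepsilon,s)\to(f,0,s_0)$,

$$
m(s)\to\frac r{s_0}+\frac{\mu^2\theta(f)s_0^4}4=\frac{5r}{4s_0},\qquad
m''(s)\to\frac{2r}{s_0^3}+3\mu^2\theta(f)s_0^2=\frac{5r}{s_0^3}.
$$

Fix $0<\kappa<2$ and expand $m$ about its minimizer $S(g,\varepsilon)$. These limits give a compact interval $I_1\subset(0,\infty)$, with $s_0$ in its interior, such that for $(g,\varepsilon)$ near $(f,0)$,

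$$
\frac{M_g(h)}{M_g(h_n(g))}-1\ge\kappa\left(\frac h{h_n(g)}-1\right)^2\qquad\text{for }h\in\varepsilon I_1. \tag{3.8}
$$

Given $\hat h_n$, let $\bar h_n$ be the nearest point of $\varepsilon I_1$. This is again a selector. By the proof of Lemma 1, $M_g$ decreases on $(0,h_n(g)]$ and increases on $[h_n(g),\delta]$. It is at least $c$ beyond $\delta$, by (3.4), while it tends to zero uniformly on $\varepsilon I_1$. Hence $M_g(\hat h_n)\ge M_g(\bar h_n)$ for $(g,\varepsilon)$ near $(f,0)$. By (3.8) and Jensen's inequality, for large $n$ and all $t$,

$$
n^2E_{g_t}\left(\frac{M_{g_t}(\hat h_n)}{M_{g_t}(h_n(g_t))}-1\right)^2
\ge\kappa^2\left[nE_{g_t}\left(\frac{\bar h_n}{h_n(g_t)}-1\right)^2\right]^2 .
$$

Apply (3.6), let $C\to\infty$ and $\kappa\to2$, and choose the directions $u_j$ as before. □
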